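# Stationarity of random rounded count autoregressions can depend on the arithmetic of the variance exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationarity conditions for count time series with subquadratic conditional variance usually involve only the coefficients of the conditional mean. We show that no such condition can be necessary and sufficient for the random rounded count-valued GARCH (RRC-GARCH) model of Liu & Yuan (2024), whose conditional variance grows like $\mu^{2\tau}$, when $0<\tau<1$. We construct two autoregressive models with the Laplace link and fixed integer coefficients. If the innovation takes every nonnegative integer value with positive probability, the first model has a stationary solution if and only if $4^\tau$ is rational, and the second is explosive if and only if $4^\tau$ is rational. For such innovations the first model is classified completely: geometric ergodicity, null recurrence and explosion each occur on a dense set of exponents. At $\tau=1/2$, two innovation laws that share any prescribed finite number of moments can give opposite behaviour. The examples have very large order and finely tuned coefficients.

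**Keywords:** Count time series, Diophantine approximation, Ergodicity, Laplace link function, Random rounding operator

## 1 Introduction

A count time series model usually combines a recursion for the conditional mean with a rule for the fluctuations around it. Estimation theory starts from a stationary solution, so one needs to know when such a solution exists. If the fluctuations are proportional to the level, as in GARCH models, the answer is given by the sign of a Lyapunov exponent (Bougerol & Picard, 1992). If they are of smaller order, the usual conditions involve the mean recursion alone.

Liu & Yuan (2024) built the RRC-GARCH model from the random rounding operators of Liu & Yuan (2013). Its coefficients may have either sign, its innovation law is unspecified, and its conditional variance grows like $\sigma_\zeta^2\mu^{2\tau}$. In the autoregressive case with $0<\tau<1$, their Proposition 3.1 states that an irreducible and aperiodic model is ergodic, and inherits the finite moments of its innovation, if

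$$\sum_{j=1}^p\phi_j^+<1.\tag{1.1}$$

This condition discards the negative coefficients and ignores both $\tau$ and the innovation law. We ask whether it can be improved to an exact condition.

Several results point in that direction. For the Poisson autoregression of order two with a positive-part link, Costa et al. (2023) decided stability off an explicit critical curve, and Costa et al. (2024) treated part of order three. Lu & Zhu (2026) found a necessary and sufficient condition for invertible softplus models of order $(1,1)$ (Weiß et al., 2022) with variance proportional to the mean. That condition involves only the mean parameters. For general orders, stability of the noise-free recursion, called the skeleton, is sufficient under regularity conditions on the noise (Chan & Tong, 1985; Duffy et al., 2026).

Obstacles are also known. The noise law can affect the stability of nonlinear time series (Cline & Pu, 2001) and of queueing networks (Dai et al., 2004). The closest work is that of Baeumer & Kresin (2026), who proved that stationarity of signed ReLU Hawkes processes is undecidable. They use a geometrically growing scale to keep the noise from disturbing a computation. We use such a scale too, but here the noise decides the outcome. Placing many network nodes along one delay line is an idea from reservoir computing (Appeltant et al., 2011).

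We construct two fixed coefficient vectors $\theta^+$ and $\theta^-$. For $0<\tau<1$, the main conclusions are as follows.

- **(a)** If the innovation has full support on $\mathbb Z_+$, the model $\theta^+$ has a stationary solution exactly when $4^\tau$ is rational. Otherwise a small-denominator series decides between null recurrence and explosion.
- **(b)** For the same innovations, the model $\theta^-$ is explosive exactly when $4^\tau$ is rational. It is geometrically ergodic for all $\tau$ outside a set of Hausdorff dimension zero.
- **(c)** For a given innovation with all moments finite, $\theta^-$ can be chosen so that the ergodic solutions in (b) have finite variance, or any prescribed finite moment.
- **(d)** At $\tau=1/2$, no finite number of conditional moment functions determines stationarity.

Thus any exact replacement of (1.1) that covers all orders must depend on the arithmetic of $\tau$ and on the support of the innovation. To our knowledge, this kind of dependence has not been found before in a time series model. We make no claim about low orders or generic coefficients.

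Section 2 recalls the model and gives the construction. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section S1 of the Supplementary Material below.

## 2 Background and the two models

### 2.1 RRC-GARCH model

For $x\ge0$, $s=\lfloor\sqrt x\rfloor$ and $U$ uniform on $[0,1]$, the two random rounding operators are

$$\odot_1(x,U)=\lfloor x\rfloor+1\{U\ge 1+\lfloor x\rfloor-x\},\qquad \odot_2(x,U)=s+1\Big\{U\ge\frac{(s+1)^2-x}{2s+1}\Big\}.$$

The Laplace link is $L(u)=u+\log2$ for $u>0$ and $L(u)=-\log(1-e^u/2)$ for $u\le0$. The RRC-GARCH$(p,0)$ model with zero intercept is

$$\xi_t=\sum_{j=1}^p\phi_jX_{t-j},\quad N_t=\odot_1(L(\xi_t),U_{1t}),\quad S_t=\odot_2(N_t^{2\tau},U_{2t}),\quad X_t=N_t+S_t(\zeta_t-1).\tag{2.1}$$

The variables $U_{1t},U_{2t},\zeta_t$ are mutually independent and independent of the past. The $U$'s are uniform and $\zeta_t$ has law $g$. **Throughout, $0<\tau<1$, and $g$ is a law on $\mathbb Z_+$ with mean one, finite variance and $0<g(1)<1$.** In particular $g(0)>0$ and $\mathbb P(\zeta\ge2)>0$.

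Our coefficients are integers. Hence $N_t=\xi_t^++I_t$, where $I_t\in\{0,1\}$ and

$$0<\mathbb P(I_t=1\mid\text{past})\le\min(\log2,\,e^{\xi_t}).\tag{2.2}$$

Also $0\le S_t\le N_t$ and $|S_t-N_t^\tau|<1$. The proofs use the link only through (2.2), so they also cover the softplus link $\log(1+e^u)$.

The vector $\mathbf X_t=(X_t,\dots,X_{t-p+1})$ is a Markov chain on $\mathbb Z_+^p$, and $|\cdot|$ denotes the maximum norm. A stationary solution corresponds to an invariant probability of this chain. We call the model

- *geometrically ergodic* if it has a unique invariant probability, approached geometrically fast in total variation from every state;
- *null recurrent* if it reaches $\mathbf 0$ almost surely from every state but has no invariant probability;
- *explosive* if $|\mathbf X_t|\to\infty$ almost surely from every state.

The *skeleton* is the recursion $x_t=(\sum_j\phi_jx_{t-j})^+$.

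### 2.2 A periodic network

Fix an integer $m\ge1$ and a sign $\pm$. Put $\Lambda=4^5$. Let $\rho_n=4$ if $m$ divides $n$, and $\rho_n=1$ otherwise.

Divide the *slots* $a\in\mathbb Z$ into cycles, with cycle $n$ consisting of $36n,\dots,36n+35$. The slots $36n,36n+3,\dots,36n+33$ carry the twelve nodes below, in the order shown. The other slots are idle: they have no input and enter no input.

| Node | Input |
|---|---|
| $Q_n$ | $-\Lambda(R_{n-1}+A_{n-1})$ |
| $B_n$ | $A_{n-1}-R_{n-1}$ |
| $R_n$ | $\rho_nR_{n-1}-B_n$ |
| $Y_n$ | $R_{n-1}$ |
| $Y'_n$ | $4R_{n-1}$ |
| $E_n$ | $Y_n-R_{n-1}$ |
| $V_n$ | $Y_n-R_{n-1}-E_n$ |
| $H_n$ | $Y_n-R_{n-1}-E_n-V_n$ |
| $D_n$ | $Y_n'-Y_n-3R_{n-1}$ |
| $D'_n$ | $-(Y_n'-Y_n-3R_{n-1})$ |
| $G_n$ | $V_n-D_n-D_n'$ |
| $A_n$ | $\Lambda(A_{n-1}-B_n)\pm(G_n-H_n)$ |

In addition, each of the last eleven inputs contains the term $+Q_n$. Let $w(a,b)$ be the coefficient of slot $b$ in the input of slot $a$. Then $w(a+36m,b+36m)=w(a,b)$.

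**Remark 2.1** (Mechanism). The register $R$ grows geometrically. The fluctuations of $Y$ and $Y'$ are about $R^\tau(\zeta-1)$ and $4^\tau R^\tau(\zeta'-1)$. The node $G$ can be large only if these two lattice variables nearly coincide. The node $H$ supplies a smaller signal whether or not they coincide. One of these signals starts the amplifier $A$ and the other resets it, according to the sign. If $A$ overtakes $R$, the network collapses.

### 2.3 The coefficients

We now turn the network into a time-invariant autoregression. Put

$$q=720m,\qquad P=7^q,\qquad \ell=36P,\qquad p=10\ell.$$

Let $o_u=7^u$ for $0\le u<q$, and place slot $a$ at time $t_a=aP+o_{a\bmod q}$. Define

$$\mathcal S=\{t_a:a\in\mathbb Z\},\qquad \mathcal D=(\mathcal S-\mathcal S)\cap[1,p].$$

A translate of $\mathcal S$ is a *direct frame*, and a translate of $-\mathcal S$ is a *reflected frame*.

**Proposition 2.1.**

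*(a) A difference $t_a-t_b\in\mathcal D$ determines $(a,b)$ up to a common shift by a multiple of $q$.*

*(b) Three integers $s_0<s_1<s_2$ whose pairwise differences lie in $\mathcal D$ belong to exactly one frame. If $t>s_2$ and all three differences $t-s_i$ lie in $\mathcal D$, then $t$ belongs to that frame.*

By (a), we may define

$$\phi_{t_a-t_b}=w(a,b)\quad(t_a-t_b\in\mathcal D),\qquad \phi_j=-W^p\quad(1\le j\le p,\ j\notin\mathcal D),\tag{2.3}$$

where $W=\sum_{j\in\mathcal D}\phi_j^+\ge\Lambda$. The two signs give the vectors $\theta^+$ and $\theta^-$. They depend on $m$, but not on $\tau$ or $g$. Every lag with a positive coefficient lies between $5P/2$ and $2\ell$.

## 3 Ergodicity, stationarity and explosion

### 3.1 Classification

**Proposition 3.1.** *For both signs, $\mathbf 0$ is accessible from every state, and the transition from $\mathbf 0$ to itself has positive probability.*

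The chains are therefore irreducible and aperiodic in the sense of Meyn & Tweedie (2009). Among the hypotheses of Liu & Yuan's proposition, it is (1.1) that fails.

Let $\zeta,\zeta'$ be independent with law $g$, and define

$$\Gamma=|4^\tau(\zeta'-1)-(\zeta-1)|\ \text{ if }\zeta\ge2,\qquad \Gamma=1\ \text{ otherwise}.$$

The next two theorems hold for every $m\ge1$.

**Theorem 3.1.** *The model $\theta^+$ is*

*(a) geometrically ergodic if $\mathbb P(\Gamma=0)>0$;*

*(b) null recurrent if $\mathbb P(\Gamma=0)=0$ and $\mathbb E\log^+(1/\Gamma)=\infty$;*

*(c) explosive if $\mathbb E\log^+(1/\Gamma)<\infty$.*

**Theorem 3.2.** *The model $\theta^-$*

*(a) is explosive if $\mathbb P(\Gamma=0)>0$;*

*(b) reaches $\mathbf 0$ almost surely from every state if $\mathbb P(\Gamma=0)=0$;*

*(c) is geometrically ergodic if $\mathbb P(\Gamma=0)=0$ and $4^\tau$ is not a Liouville number.*

The parameter $m$ controls the moments. Put

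$$\pi_+=g(0)^2\,\mathbb P(\Gamma=0),\qquad \pi_-=g(0)^2g(1)\,\mathbb P(\zeta\ge2).$$

**Theorem 3.3.** *Suppose that $g$ has moments of all orders. In the cases of Theorem 3.1(a) and Theorem 3.2(c), the stationary solution of $\theta^\pm$ satisfies $\mathbb EX_t^k<\infty$ whenever $0<k<m\pi_\pm/6$.*

Note that $\pi_-$ does not depend on $\tau$.

### 3.2 Dependence on the variance exponent

**Corollary 3.1.** *Suppose that $g(i)>0$ for all $i\in\mathbb Z_+$.*

*(a) The model $\theta^+$ has a stationary solution if and only if $4^\tau$ is rational. It is null recurrent on a residual set of $\tau$, and explosive outside a set of Hausdorff dimension zero.*

*(b) The model $\theta^-$ is explosive if and only if $4^\tau$ is rational. It is geometrically ergodic outside a set of $\tau$ of Hausdorff dimension zero.*

*(c) Among rational $\tau\in(0,1)$, the model $\theta^+$ has a stationary solution only at $\tau=1/2$, and $\theta^-$ has one everywhere except at $\tau=1/2$.*

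**Remark 3.1.** In both models, the set of exponents admitting a stationary solution is dense and has dense complement. It therefore cannot be described by finitely many inequalities between analytic functions of $\tau$. More generally, suppose that a continuous function of $\tau$ implies stationarity where it is negative and nonstationarity where it is positive. For these models it must vanish identically, even if it is allowed to depend on $g$.

### 3.3 Dependence on the innovation law

**Corollary 3.2.** *Let $\tau=1/2$ and let $k\ge2$ be an integer. There are finitely supported laws $g_1,g_2$ with the same first $k$ moments such that $\theta^+$ is explosive under $g_1$ and geometrically ergodic under $g_2$. For $\theta^-$ the two conclusions are reversed.*

**Remark 3.2.** By (2.1), the first $k$ conditional moments of $X_t$ are the same functions of the past under both laws. For $k=2$ one may take $g_1=\mathrm{Binomial}(2,1/2)$, which is the law simulated by Liu & Yuan (2024), and $g_2=(4,13,2,1)/20$ on $\{0,1,2,3\}$. The mean-variance structure therefore does not determine stationarity.

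## 4 Discussion

For $\tau<1$ the noise in an RRC-GARCH model is negligible relative to the level. It nevertheless keeps a lattice structure at every level, with spacing about $\mu^\tau$. Negative coefficients allow the recursion to isolate this noise and compare two lattices. This is why the sufficient condition (1.1) has no exact counterpart in terms of the mean coefficients, $\tau$ and $\sigma_\zeta^2$.

The construction uses exact cancellations, a very large order, and a value of $\sum\phi_j^+$ far above one. We do not know the smallest order at which the phenomenon occurs, or whether stationarity is independent of $\tau$ for generic coefficients. For $\theta^-$ and Liouville values of $4^\tau$, we prove recurrence but do not decide whether it is positive.

## Supplementary Material

### S1 Proofs

The positive constants $c,C$ and those implicit in $O(\cdot)$ may depend on $m,\tau,g$. We write $\alpha=4^\tau$ and $T=50\ell$.

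#### S1.1 Proof of Proposition 2.1

Let $d=t_a-t_b\in\mathcal D$. Then $1\le a-b\le360<q$ and

$$d=(a-b)P+o_u-o_v,\qquad u=a\bmod q\ \ne\ v=b\bmod q.$$

Since $|o_u-o_v|<P/7$, the number $d$ determines $a-b$ and $o_u-o_v$. By uniqueness of base-seven expansions, it determines the *label* $(u,v)$. This proves (a). Conversely, the label determines $a-b$ and hence $d$.

Suppose that $d$, $d'$ and $d''=d+d'$ lie in $\mathcal D$, with labels $(u,v)$, $(u',v')$ and $(u'',v'')$. Comparing remainders gives

$$o_u+o_{u'}+o_{v''}=o_v+o_{v'}+o_{u''},$$

so $\{u,u',v''\}=\{v,v',u''\}$ as multisets. If $u\ne u''$ and $v\ne v''$, then $u=v'$ and $v=u'$. This forces $u''=v''$, which is impossible. Hence the labels of $d$ and $d''$ agree in exactly one coordinate.

As $\mathcal S$ has period $qP$, the frames through $s_0$ are $s_0-t_v+\mathcal S$ and $s_0+t_u-\mathcal S$, with $0\le u,v<q$. The former contains $s_0+d$, for $d\in\mathcal D$, exactly when the label of $d$ has second coordinate $v$. The latter contains it exactly when the first coordinate is $u$. The labels of $s_1-s_0$ and $s_2-s_0$ share exactly one coordinate, so exactly one frame contains $s_0,s_1,s_2$.

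The label of $t-s_0$ shares a coordinate with each of these two labels. If it missed their common coordinate, it would agree with both in the other coordinate, and the two labels would be equal. Thus $t$ lies in the same frame. ∎

#### S1.2 The skeleton

In a direct frame $z+\mathcal S$, *cycle $n$* means the time interval $z+[n\ell,(n+1)\ell)$. Node symbols now denote the values of the path at the corresponding times. If the last $p$ values vanish off the frame, then $\xi_t$ at a frame time is the input specified in Section 2.2.

Proposition 2.1(b) and (2.3) give the following for any nonnegative path. Suppose that $t$ is off a frame, that three frame times in $[t-p,t)$ carry values at least $u>0$, and that all values in $[t-2\ell,t)$ are at most $W^{p-2}u$. One of the three lags is outside $\mathcal D$, so

$$\xi_t\le W^{p-1}u-W^pu\le-Wu.\tag{S1}$$

The state at the end of cycle $n$ consists of ten cycles. Call it *regular* if

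- it vanishes off the frame;
- in each of these cycles $j$, $R_j>0$ and every value is at most $2\Lambda R_j$;
- the ratios $R_{j+1}/R_j$ of consecutive cycles lie in $[1/2,5]$.

A regular state has norm at most $2^{10}\Lambda R_n$. Applying (S1) to $R_{n-2},R_{n-1},R_n$ gives

$$\xi_t\le-R_n\quad\text{at every off-frame time in cycles }n+1,\dots,n+5,\tag{S2}$$

as long as the intervening values are at most $W^{6\ell}R_n$. This proviso always holds for the skeleton, whose running maximum grows by a factor at most $W$ per step.

For a skeleton path confined to a direct frame, the nodes $Q,E,V,H,D,D',G$ vanish, $Y_n=R_{n-1}$ and $Y_n'=4R_{n-1}$. The remaining nodes satisfy

$$B_n=(A_{n-1}-R_{n-1})^+,\quad R_n=(\rho_nR_{n-1}-B_n)^+,\quad A_n=\Lambda\min(A_{n-1},R_{n-1}).\tag{S3}$$

Call such a cycle *ideal* if $A_{n-1}<R_{n-1}/2$. Then $R_n=\rho_nR_{n-1}$, $A_n=\Lambda A_{n-1}$, and all its values are at most $\Lambda R_n/2$. Ten consecutive ideal cycles form a regular state.

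Call a state *doomed* if the skeleton takes it to $\mathbf 0$ in $T$ steps.

**Lemma S1.** *(a) A regular state with $A_n\ge R_n/2$ is doomed. From a regular state with $A_n<R_n/2$, the skeleton performs an ideal cycle and ends in a regular state.*

*(b) From any state that is not doomed, the skeleton performs twenty consecutive ideal cycles of some direct frame before time $T$.*

*Proof.* If $A_n\ge R_n/2$, then (S3) gives $A_{n+1}\ge\Lambda R_n/2\ge5R_{n+1}$. Hence $R_{n+2}=0$ and $R_{n+3}=A_{n+3}=0$, so cycles $n+4$ and $n+5$ vanish. After $2\ell$ consecutive zeros the skeleton stays at zero. Together with (S2), this proves (a).

For (b), divide the positive times into blocks $\mathcal I_i=(2(i-1)\ell,2i\ell]$. If a block vanishes, so do all later ones. Otherwise let $s_i$ maximize the path on $\mathcal I_i$. For $t$ in the next three blocks, $t-s_i<p$, and the positive terms of $\xi_t$ sum to at most $W^{6\ell}x_{s_i}$. Therefore $x_t>0$ forces $t-s_i\in\mathcal D$.

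By Proposition 2.1(b), $s_1,s_2,s_3$ determine a frame containing every time of $\mathcal I_4$ at which the path is positive. Then $s_2,s_3,s_4$ determine the same frame, and so on. The path thus vanishes off a single frame after time $6\ell$. After time $16\ell$ only frame values enter the recursion.

Suppose that the frame is reflected. Slots are then visited in decreasing order, and their values satisfy

$$y_b=\Big(\sum_{a>b}w(a,b)y_a\Big)^+.$$

In a complete cycle $n$, the value of $Q_n$ is the sum of the other eleven nodes. The nodes $A_{n-1}$ and $R_{n-1}$ receive $-\Lambda Q_n$, and they receive at most $\Lambda Q_n$ from those eleven nodes. They therefore vanish. Every other node of cycle $n-1$ receives input only from that cycle, so it vanishes by induction. The same holds for cycle $n-2$. The path is zero after time $20\ell$, and the initial state is doomed.

Suppose that the frame is direct. Count the complete cycles after time $16\ell$ as the first, second, and so on. If the first twenty are not all ideal, the calculation in (a) shows that the path vanishes after time $40\ell$. The initial state is again doomed. ∎

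**Proof of Proposition 3.1.** Call a step *exact* if $I_t=0$ and $\zeta_t=1$, and a *kick* if $I_t=1$ and $\zeta_t=1$. These give $X_t=\xi_t^+$ and $X_t=\xi_t^++1$, respectively. A kick always has positive probability. An exact step has probability at least $c_0=(1-\log2)g(1)$, which gives the loop at $\mathbf 0$.

From any state, exact steps lead to $\mathbf 0$ or to a regular state. In the second case, if the state is not yet doomed, kick the next node $A$ and otherwise take exact steps. The ratio $A_n/R_n$ is now positive, and it grows by a factor at least $\Lambda/4$ in each ideal cycle. Lemma S1(a) then leads to $\mathbf 0$. ∎

Let $T_0$ be the return time to $\mathbf 0$. By Proposition 3.1, an invariant probability exists if and only if $\mathbb E_{\mathbf 0}T_0<\infty$. If $\mathbb P_{\mathbf 0}(T_0=\infty)>0$, every state is transient and the model is explosive.

We also need a way to *start the network* from $\mathbf 0$. Choose a direct frame and kick three consecutive slots, namely the two idle slots before $R_0$ and $R_0$ itself. Take exact steps otherwise. The three kicks span less than $5P/2$, so the other values between them are zero. By (S1), the path then stays in the frame: use the three kicks up to cycle 3, and the three latest values of $R$ afterwards. Thus, for every $n\ge10$, the chain has positive probability of reaching a regular state with

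$$A_n=0,\qquad R_n=\rho_1\cdots\rho_n,\tag{S4}$$

before returning to $\mathbf 0$.

#### S1.3 The effect of the noise

For $b\ge2$, call time $t$ *$b$-tame* if $\zeta_t\le b$ and $U_{1t}<1-e^{-b}$. This fails with probability at most $2/b$. At a $b$-tame time, (2.1) and (2.2) give

$$|X_t-\xi_t^+-(\zeta_t-1)(\xi_t^+)^\tau|\le3b,\qquad X_t=0\ \text{ if }\xi_t\le-b.\tag{S5}$$

Since $bu^\tau\le u+b^{1/(1-\tau)}$ for $u\ge0$, it follows that

$$X_t\le2\xi_t^++4b^{1/(1-\tau)}.\tag{S6}$$

Three further facts hold at all times.

- If $\xi_t$ exceeds a constant, then $X_t\ge\xi_t/2$.
- If $\zeta_t\ge1$, then $X_t\ge\xi_t$.
- If $\zeta_t=0$ and $\xi_t\ge0$, then $\xi_t-X_t=\xi_t^\tau+O(1)$.

Fix $\eta=\tau^3(1-\tau)^2/100$. Suppose that the state at the end of cycle $n_0$ is regular. Define

$$r_n=R_{n_0}\rho_{n_0+1}\cdots\rho_n,\qquad \nu=\inf\{n\ge n_0:A_n\ge R_n/2\}.$$

Let $\Gamma_n$ be the copy of $\Gamma$ formed from the innovations $\zeta$ at $Y_n$ and $\zeta'$ at $Y'_n$. We call cycle $n$

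- *tame* if all its times are $r_n^{\eta(1-\tau)}$-tame;
- *loud* if the innovation at $Y_n$ is at least 2 and those at $E_n$ and $V_n$ are 0;
- a *match* if it is loud and $\Gamma_n\le1/r_n$;
- a *mismatch* if it is loud and $\Gamma_n\ge1$;
- *near* if $\Gamma_n<r_n^{-\eta}$.

Given the starting state, these events are independent across cycles. A match has probability at least $\pi_+$, and a mismatch has probability at least $\pi_-$. All cycles are tame with probability tending to one as $R_{n_0}\to\infty$.

**Lemma S2.** *Let $R_{n_0}$ be sufficiently large. Suppose that $n_0<n\le\nu$ and that cycles $n_0+1,\dots,n$ are tame. Then the state at the end of cycle $n$ is regular, and $1/2\le R_n/r_n\le2$. The input of $A_n$ is $\Lambda A_{n-1}\pm J_n$, where $J_n=G_n-H_n$ satisfies:*

*(i) $J_n\ge-Cr_n^{\tau^2-\eta}$ always, and $J_n\ge cr_n^{\tau^2}$ in a match;*

*(ii) $J_n\le Cr_n^{\tau^3-\eta}$ if the cycle is not near, and $J_n\le-cr_n^{\tau^3}$ in a mismatch.*

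*Proof.* We use induction on $n$ and go through the cycle in time order. Put $r=R_{n-1}$, which is comparable to $r_n$. The bounds below keep all values under $\Lambda r$. Hence (S2) and (S5) make all off-frame values zero. The inputs of $Q_n$ and $B_n$ are at most $-r/2$, so these nodes vanish too. By (S6), any slot whose input is at most $Cr^\eta$ has value $O(r^\eta)$.

Next, (S5) gives $R_n=\rho_nr+O(r^{\tau+\eta})$. The relative errors have sum $O(R_{n_0}^{\tau+\eta-1})$, which proves the bound on $R_n/r_n$.

Write $Z=\zeta-1$ and $Z'=\zeta'-1$ for the centred innovations at $Y_n$ and $Y_n'$. Then

$$e:=Y_n-r=Zr^\tau+O(r^\eta),\qquad d:=Y_n'-Y_n-3r=(\alpha Z'-Z)r^\tau+O(r^\eta).$$

If $Z\le0$, then $e\le1$. If $Z\ge1$ and the innovation at $E_n$ is positive, then $E_n\ge e$. In either case the inputs of $V_n$ and $H_n$ are at most 1. Thus $V_n$, $H_n$ and $G_n$ are $O(r^\eta)$, and the cycle is not loud.

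In the remaining case, $Z\ge1$ and the innovation at $E_n$ is zero. The input of $V_n$ is $v=e-E_n=e^\tau+O(1)$, so

$$cr^{\tau^2}\le v,\,V_n\le Cr^{\tau^2+\eta}.$$

The input of $H_n$ is $v-V_n$. It equals $v^\tau+O(1)$ if the cycle is loud, and is nonpositive otherwise. Hence $H_n=O(r^{\tau^3+\eta})$, and $H_n\ge cr^{\tau^3}$ in a loud cycle.

If the cycle is not near, then $D_n+D_n'\ge|d|/2\ge cr^{\tau-\eta}>V_n$, so $G_n=O(r^\eta)$. In a match, $d=O(r^\eta)$. Then $D_n+D_n'=O(r^\eta)$ and $G_n\ge cr^{\tau^2}$. Statements (i) and (ii) follow, because $\tau^3+\eta\le\tau^2-\eta$ and $\eta\le\tau^3-\eta$.

Finally, $A_n\le\Lambda r/2+o(r)$, and every other value in the cycle is at most $5r$. The new state is therefore regular. ∎

Call a cycle a *trigger* if it is a match in the model $\theta^+$, or a mismatch in the model $\theta^-$.

**Lemma S3.** *Let $R_{n_0}$ be sufficiently large and let cycle $n$ be a trigger. Suppose that all cycles after $n_0$ and up to $\min(\nu,n+\log r_n)$ are tame. For $\theta^-$, suppose also that none of those after $n$ is near. Then*

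$$\nu\le n+\log r_n,\qquad r_\nu\le Cr_n^{2-\tau},$$

*and the state at the end of cycle $\nu$ is doomed.*

*Proof.* We may assume that $\nu>n$. Put $\gamma=\tau^2$ for $\theta^+$ and $\gamma=\tau^3$ for $\theta^-$. Lemma S2 gives $A_n\ge cr_n^\gamma$, and $\pm J_j\ge-Cr_j^{\gamma-\eta}$ in the later cycles under consideration.

As long as $A_{j-1}\ge cr_{j-1}^\gamma$, the input of $A_j$ is at least $\Lambda A_{j-1}/2$. Hence $A_j\ge4^4A_{j-1}$. Since $r_j\le4r_{j-1}$, the lower bound persists. Until cycle $\nu$ we therefore have

$$A_{n+k}/R_{n+k}\ge c\,4^{3k}r_n^{\tau^3-1}.$$

It follows that $4^{\nu-n}\le Cr_n^{(1-\tau^3)/3}\le Cr_n^{1-\tau}$, which gives both bounds. The last assertion follows from Lemmas S2 and S1(a). ∎

We record two arithmetic facts. Both assume $\mathbb P(\Gamma=0)=0$. Note that $\Gamma<1$ forces $\zeta,\zeta'\ge2$.

First, there are arbitrarily large integers $h$ such that

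$$\mathbb P\{\Gamma<1/(2h)\}\le1/h.\tag{S7}$$

For rational $\alpha$, the left side is eventually zero. For irrational $\alpha$, take $h$ to be the denominator of a continued-fraction convergent. The best-approximation property gives $|j\alpha-i|>1/(2h)$ for all integers $i$ and $0<j<h$ (Khinchin, 1964, Chapters I–II). So $\Gamma<1/(2h)$ forces $\zeta'>h$, and Markov's inequality applies.

Second, if $\alpha$ is not a Liouville number, there is $\kappa>0$ such that $|j\alpha-i|\ge cj^{-\kappa}$ whenever $j\ge1$ and $j\alpha\ne i$. Hence

$$\mathbb P(\Gamma<u)\le\mathbb P(\zeta\ge cu^{-1/\kappa}),\qquad 0<u<1.\tag{S8}$$

#### S1.4 Explosion and nonexistence of a stationary solution

Start the network as in (S4), and take $n_0=k_0^2$ with $k_0$ large. Then $r_n$ is comparable to $4^{n/m}$. For $k\ge k_0$, let $\mathcal B_k$ be the set of cycles $k^2<n\le(k+1)^2$. Call $\mathcal B_k$ *good* if all its cycles are tame and

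- for $\theta^+$, it contains a mismatch and no near cycle;
- for $\theta^-$, it contains a match.

We claim that, as long as the successive sets $\mathcal B_k$ are good, $A_n$ vanishes at least once in each of them and $\nu$ is not reached.

Put $\gamma=\tau^3$ for $\theta^+$ and $\gamma=\tau^2$ for $\theta^-$. By Lemma S2, $\pm J_n\le Cr_n^{\gamma-\eta}$ throughout a good set, and $\pm J_n\le-cr_n^\gamma$ at least once. By (S6),

$$A_n\le2\Lambda A_{n-1}+Cr_n^{\gamma-\eta}.$$

For $n\in\mathcal B_k$, the induction hypothesis places the latest zero of $A$ at most $4k$ cycles earlier. Therefore

$$A_n\le C(4\Lambda)^{4k}r_n^{\gamma-\eta}=o(r_n^\gamma)\qquad(k\to\infty).$$

Thus $A_n<R_n/2$. In a cycle with $\pm J_n\le-cr_n^\gamma$, the input of $A_n$ is at most $-cr_n^\gamma/2$, and (S5) gives $A_n=0$. This proves the claim. In particular, the chain does not return to $\mathbf 0$ during these cycles.

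Consider $\theta^-$ with $\mathbb P(\Gamma=0)>0$. The set $\mathcal B_k$ fails to be good with probability at most $e^{-ck}$. With positive probability all the sets are good, which proves **Theorem 3.2(a)**.

Consider $\theta^+$ with $\mathbb P(\Gamma=0)=0$. Then $f_n:=\mathbb P(\Gamma<r_n^{-\eta})\to0$, so $\prod_{n\in\mathcal B_k}(1-f_n)=e^{-o(k)}$. Consequently

$$\mathbb P(\mathcal B_k\text{ is good})\ge\prod_{n\in\mathcal B_k}(1-f_n)-e^{-ck}\ge(1-e^{-ck/2})\prod_{n\in\mathcal B_k}(1-f_n).$$

By independence, for all large $n$,

$$\mathbb P_{\mathbf 0}(T_0>n\ell)\ge c\exp\Big(-2\sum_{n_0<j\le2n}f_j\Big).\tag{S9}$$

If $\mathbb E\log^+(1/\Gamma)<\infty$, then $\sum f_j<\infty$. This proves **Theorem 3.1(c)**.

In general, take $h$ as in (S7). Then $f_j\le1/h$ for $j\ge C\log h$. Since $f_j\to0$, we get $\sum_{n_0<j\le2h}f_j=o(\log h)$. By (S9),

$$\mathbb P_{\mathbf 0}(T_0>h\ell)\ge h^{-o(1)}$$

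along this sequence, so $\mathbb E_{\mathbf 0}T_0=\infty$. Hence $\theta^+$ has no stationary solution when $\mathbb P(\Gamma=0)=0$.

#### S1.5 Recurrence

Assume the hypotheses of Theorem 3.1(b) or Theorem 3.2(b). We first show that a regular state with large $R_{n_0}$ leads to a doomed state with probability at least $1/2$. All subsequent cycles are tame with probability at least $3/4$. It suffices to obtain the other hypotheses of Lemma S3 with probability at least $3/4$.

For $\theta^+$, the match probabilities are $g(0)^2\mathbb P(\Gamma\le1/r_n)$. Their sum diverges because $\mathbb E\log^+(1/\Gamma)=\infty$. By independence, a match occurs almost surely.

For $\theta^-$, fix $k$ with $(1-\pi_-)^k<1/8$. Take a large $h$ from (S7), and let $n$ be the first cycle with $r_n^\eta\ge2h$. With probability at least $7/8$, one of the next $k$ cycles is a mismatch. The probability that one of the next $2\log r_n$ cycles is near is $O((\log h)/h)$. For large $h$, Lemma S3 applies with the required probability.

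Now start from any state. With probability at least $c_0^T$, exact steps lead to $\mathbf 0$ or to a regular state, by Lemma S1(b). Regular states with bounded $R$ form a finite set, so they lead to $\mathbf 0$ with probability bounded below. The other regular states do so with probability at least $c_0^T/2$.

Thus the probability of reaching $\mathbf 0$ is bounded below over all initial states. By Lévy's zero-one law it equals one. This proves **Theorem 3.2(b)** and, together with Section S1.4, **Theorem 3.1(b)**.

#### S1.6 Geometric ergodicity and moments

Assume the hypotheses of Theorem 3.1(a) or Theorem 3.2(c). Each cycle is then a trigger with probability at least $\pi=\pi_\pm>0$. We use a drift inequality at a stopping time, a method treated by Meyn & Tweedie (1994).

Start from a state of large norm $z$, and put $b=z^{\eta(1-\tau)}$. The skeleton map is Lipschitz. By (S5), if a state has norm at most $\bar z$, where $\bar z\ge z$, and the next $T$ times are $b$-tame, then during those times

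$$\text{the chain stays within }O(b\bar z^\tau)\text{ of the skeleton path}.\tag{S10}$$

We define a stopping time $\sigma$ in three stages. In Stages 1 and 3, stop at once if a time is not $b$-tame.

*Stage 1.* If the initial state is doomed, stop after $T$ steps. Otherwise, wait until the end of the twenty ideal skeleton cycles from Lemma S1(b). If the skeleton value of $R$ there is at most $z^{1-\eta}$, stop. In either case, (S10) gives a final norm $O(z^{1-\eta})$.

If we have not stopped, the error $O(z^{\tau+\eta})$ is negligible relative to $R$. By (S2), the skeleton inputs at off-frame times in the last ten cycles are at most $-cz^{1-\eta}$. By (S5), the chain is exactly zero at those times. Its state is therefore regular, with $z^{1-\eta}/2\le R_{n_0}\le Cz$.

*Stage 2.* Run until the end of cycle $\nu$, but stop earlier in any of these events:

1. a time violates the tameness condition of its cycle;
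2. the model is $\theta^-$ and a near cycle has just ended;
3. the first $\lceil m\eta\log_4z\rceil$ cycles have ended without a trigger.

During those first cycles $r_n\le Cz^{1+\eta}$. If we do not stop early, Lemmas S1–S3 give a doomed state of norm at most $Cz^{(1+\eta)(2-\tau)}$ within $O(\log z)$ steps.

*Stage 3.* Run for $T$ further steps and stop. By (S10), the final norm is at most

$$Cz^{\tau(2-\tau)+2\eta}=Cz^{1-(1-\tau)^2+2\eta}\le Cz^{1-\eta}.$$

In every case $\sigma\le C\log z$, and $|\mathbf X_t|\le Cz^2$ for $t<\sigma$. This includes the times in an unfinished cycle, since the bounds in Lemma S2 were obtained in time order. If we stop at a time that is not tame, the norm is at most $Cz^2(1+\zeta_\sigma)$, and that time is not $\sqrt b$-tame. A near cycle has $\Gamma_n<z^{-\eta/2}$. Event 3 has probability at most $z^{-\pi m\eta/2}$ and leaves a norm $O(z^{1+\eta})$.

Put $\Phi(x)=\max(1,|x|)^s$ with $s>0$. The preceding bounds give

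$$\begin{aligned}\mathbb E\Phi(\mathbf X_\sigma)\le{}&Cz^{s(1-\eta)}+Cz^{s+\eta(s-\pi m/2)}\\&+Cz^{2s}\log z\,\Big\{\mathbb E\big[(1+\zeta_1)^s;\ \text{time 1 is not }\sqrt b\text{-tame}\big]+\mathbb P(\Gamma<z^{-\eta/2})\Big\}.\end{aligned}$$

The last probability is present only for $\theta^-$.

For $s\le1/2$, the braces are bounded by a negative power of $z$ whose exponent does not depend on $s$. This uses $\mathbb E\zeta=1$ and, for $\theta^-$, (S8). If $g$ has all moments, the braces decay faster than every power of $z$, for each $s$. Consequently there is $\varepsilon>0$ such that

$$\mathbb E\Phi(\mathbf X_\sigma)\le z^{s-\varepsilon}\qquad(z>z_0).\tag{S11}$$

This holds for all sufficiently small $s$. If $g$ has all moments, it holds for every $s<\pi m/2$.

Let $T_{\mathcal C}$ be the first positive time in the finite set $\mathcal C=\{|x|\le z_0\}$. Choose $\beta>1$ so close to one that $\beta^\sigma\le z^\varepsilon$. Iterating (S11) at successive stopping times gives

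$$\mathbb E_x\beta^{T_{\mathcal C}}\le\Phi(x),\qquad x\notin\mathcal C.$$

Taking one step first shows that this expectation is also finite on $\mathcal C$. The set $\mathcal C$ is petite by Proposition 3.1. An irreducible aperiodic chain is geometrically ergodic if the return time to a petite set has an exponential moment that is finite from every state and bounded on that set (Meyn & Tweedie, 2009, Chapter 15). This proves **Theorems 3.1(a) and 3.2(c)**.

For the moments, increase $z_0$ so that

$$\mathbb E\sum_{t<\sigma}|\mathbf X_t|^{s/3}\le Cz^{2s/3}\log z\le z^s-\mathbb E\Phi(\mathbf X_\sigma).$$

Iteration gives $\mathbb E_x\sum_{t<T_{\mathcal C}}|\mathbf X_t|^{s/3}\le\Phi(x)$ for $x\notin\mathcal C$. Again, one more step gives finiteness on $\mathcal C$. The invariant probability $\lambda$ therefore satisfies

$$\int|x|^{s/3}\,d\lambda=\sum_{x\in\mathcal C}\lambda(x)\,\mathbb E_x\sum_{t<T_{\mathcal C}}|\mathbf X_t|^{s/3}<\infty.$$

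Taking $s=3k$ proves **Theorem 3.3**. ∎

#### S1.7 Proofs of the corollaries

**Corollary 3.1.** Under full support, $\mathbb P(\Gamma=0)>0$ exactly when $\alpha$ is rational. If $\alpha$ is irrational and not a Liouville number, (S8) gives $\mathbb E\log^+(1/\Gamma)<\infty$. The Liouville numbers have Hausdorff dimension zero (Oxtoby, 1980, Chapter 2), and $\tau\mapsto4^\tau$ is bi-Lipschitz on $(0,1)$.

The function $\tau\mapsto\mathbb E\log^+(1/\Gamma)$ is lower semicontinuous, and it is infinite whenever $4^\tau$ is rational. It is therefore infinite on a dense $G_\delta$ set. Removing the countably many $\tau$ with rational $4^\tau$ leaves a residual set. Parts (a) and (b) now follow from Theorems 3.1 and 3.2.

For rational $\tau\ne1/2$ in $(0,1)$, the number $4^\tau$ is algebraic and irrational, so it is not a Liouville number. This gives (c). ∎

**Corollary 3.2.** Here $\alpha=2$. Let $g_1$ have mean one and support exactly $\{0,1,2,4,\dots,2k\}$. For $\zeta\ge2$, the number $\zeta-1$ is odd, so $\Gamma\ge1$.

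To obtain $g_2$, add a small mass at 3. Adjust the masses at $k+1$ existing support points so that the moments of orders $0,\dots,k$ are preserved. This is possible because the Vandermonde matrix is invertible, and the masses remain positive if the added mass is small. Under $g_2$, the pair $(\zeta,\zeta')=(3,2)$ gives $\Gamma=0$. Theorems 3.1 and 3.2 complete the proof. ∎

## References

Appeltant, L., Soriano, M. C., Van der Sande, G., et al. (2011) Information processing using a single dynamical node as complex system. *Nature Communications* **2**: 468.

Baeumer, B. & Kresin, C. (2026) Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Bougerol, P. & Picard, N. (1992) Stationarity of GARCH processes and of some nonnegative time series. *Journal of Econometrics* **52**: 115–127.

Chan, K. S. & Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Advances in Applied Probability* **17**: 666–678.

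Cline, D. B. H. & Pu, H. H. (2001) Stability of nonlinear time series: what does noise have to do with it? *IMS Lecture Notes–Monograph Series* **37**: 151–170.

Costa, M., Maillard, P. & Muraro, A. (2023) (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. arXiv:2305.08498.

Costa, M., Maillard, P. & Muraro, A. (2024) Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660.

Dai, J. G., Hasenbein, J. J. & Vande Vate, J. H. (2004) Stability and instability of a two-station queueing network. *Annals of Applied Probability* **14**: 326–377.

Duffy, J. A., Mavroeidis, S. & Wycherley, S. (2026) Stationarity with occasionally binding constraints. arXiv:2307.06190.

Khinchin, A. Ya. (1964) *Continued Fractions.* University of Chicago Press.

Liu, T. & Yuan, X. (2013) Random rounded integer-valued autoregressive conditional heteroskedastic process. *Statistical Papers* **54**: 645–683.

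Liu, T. & Yuan, X. (2024) Semiparametric mean and variance joint models with Laplace link functions for count time series. arXiv:2404.18421.

Lu, Y. & Zhu, F. (2026) Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Meyn, S. & Tweedie, R. L. (1994) State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability* **4**: 149–168.

Meyn, S. & Tweedie, R. L. (2009) *Markov Chains and Stochastic Stability*, second ed. Cambridge University Press.

Oxtoby, J. C. (1980) *Measure and Category*, second ed. Springer.

Weiß, C. H., Zhu, F. & Hoshiyar, A. (2022) Softplus INGARCH models. *Statistica Sinica* **32**: 1099–1120.
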